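\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}

\title{On the minimal steering time for the Hegselmann--Krause model\\ with leadership and distributed time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds, valid for every control, on the time that a leader needs to move a group in consensus in the Hegselmann--Krause model with distributed delay. For a constant delay $\tau$, a fixed $C^1$ weight profile which is positive except possibly at the far end of the memory window, and a leader's influence with $\int_0^\infty s\phi(s)\,ds<\infty$, the steering speed is $O(\tau^{-1/2})$ for every strength of the leader. If the weight is positive at the far end and the leader is strong enough, we find the exact constant as $\tau\to\infty$. If it vanishes there, the speed has order $\tau^{-1}$. When the agents average uniformly over their whole past and $\phi(s)=o(s^{-2})$, the minimal time is exponential in the distance, again for every strength. An example shows that the underlying estimate fails for $\phi(s)=(1+s^2)^{-1}$.
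\end{abstract}

\section{Introduction}

Opinion formation models describe how agents who keep adjusting their views to those of others come to agree, or fail to do so. In the model of Hegselmann and Krause \cite{HK}, an agent takes into account only the opinions within a confidence radius of its own. Wongkaew, Caponigro and Borz\`i \cite{WCB} added a leader, heard at every distance, whose opinion is controlled. They showed that the leader can bring the group to any target opinion.

Paolucci and Pignotti \cite{PP} extended this result to agents who receive information with a pointwise or a distributed time delay, assuming that the delay is small and the leader sufficiently strong. Smallness of the delay has proved unnecessary in many related problems. We refer to \cite{H,CP} for consensus without a leader and to \cite{CCP} for several leaders. For the control problem with constant pointwise delays, it was removed by Cicolani, Ouahab and Pignotti \cite[Theorem 4.12 and Remark 4.13]{COP}. Exponential consensus has recently been obtained even with infinite fading memory \cite{PW}.

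These results leave open how much time a long delay costs a leader who acts optimally. Optimal control of the convergence time has been studied for the undelayed discrete model \cite{Kurz}, but we know of no sharp bound on the steering time for the distributed model of \cite{PP}. Here we give such bounds. They separate the two models that are treated in parallel in \cite{PP}. With a pointwise delay, a strong leader can steer at a speed independent of the delay (Remark \ref{pointwise}). With a distributed delay and a decaying influence, no fixed strength achieves this.

Let $x_1,\dots,x_N\in\RR^d$, $N\ge2$, be the opinions of the followers, and let $x_0$ be that of the leader. Put $f(z)=\gamma\phi(|z|)z$ and $g(z)=a(|z|)z$. The distributed model of \cite{PP} is
\begin{equation}\label{model}
\begin{aligned}
\dot x_0(t)&=u(t),\\
h(t)\,\dot x_i(t)&=\int_{t-\tau(t)}^t\beta(t-s)\Big[f(x_0(s)-x_i(t))+\frac1N\sum_{j\ne i}g(x_j(s)-x_i(t))\Big]ds,
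\end{aligned}
\end{equation}
for $t\ge0$, with continuous initial data. Sums run over the followers, $\beta\ge0$ is a weight, and $h(t)=\int_0^{\tau(t)}\beta$. The number $\gamma>0$ is the leader's strength, and $\phi$ is positive, non-increasing and Lipschitz, with $\phi(0)=1$. The cut-off $a$ is non-increasing, equal to $1$ on $[0,\delta]$ and to $0$ on $[r,\infty)$, where $0<\delta<r$. We also take $a$ Lipschitz, so that solutions are global and unique \cite{HL}. We write
\[
\kappa=\frac{N-1}{N},\qquad I_\phi=\int_0^\infty s\phi(s)\,ds,\qquad A(\rho)=\int_\rho^\infty sa(s)\,ds,\qquad I_a=A(0).
\]

We consider two kinds of memory. The first is a \emph{constant delay} with a fixed profile $B$:
\begin{equation}\label{const}
\tau(t)\equiv\tau,\quad \beta(s)=B(s/\tau),\quad B\in C^1([0,1]),\quad B>0\text{ on }[0,1),\quad \int_0^1B=1,\quad I_\phi<\infty.
\end{equation}
Then $h=\tau$. The second is \emph{complete memory}, in which nothing after time $-\tau_0<0$ is forgotten:
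\begin{equation}\label{full}
\tau(t)=t+\tau_0,\qquad \beta\equiv1,\qquad \lim_{s\to\infty}s^2\phi(s)=0.
\end{equation}
This delay is unbounded, unlike those of \cite{PP}; see Remark \ref{bounded}. The function $\phi(s)=(1+s^2)^{-3/2}$ used in the simulations of \cite{PP} satisfies both decay conditions.

We say that the system \emph{starts from rest} if the initial data of all agents, leader included, vanish identically. By uniqueness, the followers then share one opinion $x(t)$.

\begin{Definition}
Fix $M>0$, and call a measurable control \textbf{admissible} if $\|u\|_{L^\infty}\le M$. For the system starting from rest, the \textbf{minimal steering time} $T(D)$ is the infimum of the times $t$ such that $|x(t)|\ge D$ for some admissible control. The upper and lower \textbf{steering speeds} are
\[
\overline v=\limsup_{D\to\infty}\frac D{T(D)},\qquad \underline v=\liminf_{D\to\infty}\frac D{T(D)}.
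\]
\end{Definition}

By orthogonal invariance, $T(D)$ is the optimal time of first arrival at any given target at distance $D$. The estimates behind our lower bounds also apply to other initial data, through the following notion.

\begin{Definition}
A solution has \textbf{cohesion} $c\ge0$ if $\frac1N\sum_{j\ne i}A(|x_j(t)-x_i(t)|)\ge c$ for every follower $i$ and every $t\ge0$.
\end{Definition}

Every solution has cohesion $0$. If the followers stay within $\delta$ of one another, one can take $c=\kappa A(\delta)>0$. If they coincide, one can take $c=\kappa I_a$.

Under \eqref{const}, the relevant quantity turns out to be
\begin{equation}\label{P}
P=\gamma B(1)I_\phi-\kappa B(0)I_a,
\end{equation}
which involves only the endpoint values of the weight. Writing $P^+=\max\{P,0\}$, we prove that $\overline v\le(\sqrt{P^+}+o(1))\tau^{-1/2}$ as $\tau\to\infty$, for every $\gamma$ and $M$. If $B(1)>0$ and $\gamma$ exceeds a constant depending on $a,\phi,B$, we construct controls which attain this bound, so that
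\[
\overline v\sim\underline v\sim\sqrt{P/\tau}.
\]
If $B(1)=0$, both speeds have order $1/\tau$ for every $\gamma$. Under \eqref{full}, we show that $\log T(D)$ has order $D$ as $D\to\infty$, for every $\gamma$ and $M$.

The three laws have one explanation. Each follower climbs a potential generated by the opinions it remembers, and its companions keep raising this potential at its current position. Fast motion can be sustained only if old opinions of the leader are being forgotten at the same place. Accordingly, in our asymptotically optimal strategy the leader runs about $\sqrt{P\tau}$ ahead, and the group stays next to the oldest opinion of the leader that it still remembers.

The gradient structure of the undelayed model is well known (see e.g.\ \cite{JM}), and Lyapunov functionals for equations with distributed delay are classical \cite{LN}. Trapping by one's own past appears in self-interacting diffusions \cite{BLR} and in models of habit \cite{Moran}. Inequality \eqref{btl} below is a continuous relative of the ``be the leader'' inequality of online optimization \cite{KV}.

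Section \ref{s2} contains the energy identity and two auxiliary lemmas. For a constant delay, the lower bounds are proved in Section \ref{s3} and the matching strategy is built in Section \ref{s4}. Section \ref{s5} treats complete memory, and Section \ref{s6} gives two examples.

\section{An energy identity}\label{s2}

Let $K:[0,\infty)\to\RR$ satisfy $K'(\rho)=-\gamma\rho\phi(\rho)$. Its additive constant will be chosen later. Given a solution and a follower $i$, define
\[
q(t,s)=K(|x_0(s)-x_i(t)|)+\frac1N\sum_{j\ne i}A(|x_j(s)-x_i(t)|),\qquad U(t)=\int_{t-\tau(t)}^t\beta(t-s)q(t,s)\,ds .
\]
Note that $q(t,s)$ also makes sense for $s>t$.

\begin{Lemma}\label{energy}
If $\beta$ and $\tau$ are of class $C^1$, then, for every control and every $t\ge0$,
\begin{equation}\label{id}
\dot U=h|\dot x_i|^2+\beta(0)q(t,t)-(1-\dot\tau)\beta(\tau)q(t,t-\tau)+\int_{t-\tau}^t\beta'(t-s)q(t,s)\,ds .
\end{equation}
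\end{Lemma}

\begin{proof}
We have $\nabla_xK(|y-x|)=f(y-x)$ and $\nabla_xA(|y-x|)=g(y-x)$. Hence \eqref{model} gives $\int_{t-\tau}^t\beta(t-s)\partial_tq(t,s)\,ds=h|\dot x_i|^2$. The other terms come from the Leibniz rule.
\end{proof}

The next lemma says that one remembered opinion cannot contribute much to the potential along the whole of a long journey.

\begin{Lemma}\label{pack}
Let $z\in\RR^d$ and $t_1<t_2$, and suppose that $J=[\,|x_i(t_1)-z|,|x_i(t_2)-z|\,]$ has length $L>0$. For $\rho\in J$, let $t(\rho)$ be the first time in $[t_1,t_2]$ at which $|x_i-z|=\rho$. Then, for every non-increasing function $k\ge0$ and every $y\in\RR^d$,
\[
\int_Jk\big(|y-x_i(t(\rho))|\big)\,d\rho\le2\int_0^Lk(\rho)\,d\rho .
\]
\end{Lemma}

\begin{proof}
We have $|y-x_i(t(\rho))|\ge\big|\rho-|y-z|\big|$. The parts of $J$ on the two sides of $|y-z|$ have length at most $L$, so each contributes at most $\int_0^Lk$.
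\end{proof}

All the controls that we construct act along one line, so for them we may assume $d=1$. When the followers coincide, their equation becomes
\begin{equation}\label{scalar}
h\dot x=\cF-\cG,
\end{equation}
where the leader's pull $\cF$ and the drag $\cG$ are
\[
\cF(t)=\int_{t-\tau(t)}^t\beta(t-s)f(x_0(s)-x(t))\,ds,\qquad
\cG(t)=\kappa\int_{t-\tau(t)}^t\beta(t-s)g(x(t)-x(s))\,ds .
\]

\begin{Lemma}\label{slow}
There is $\varepsilon_0>0$, depending only on $\gamma$ and $\phi$, with the following property. Let $d=1$, let the system start from rest, and let $u\ge0$ be continuous. If
\[
u(t)+\frac1{h(t)}\int_{t-\tau(t)}^t\beta(t-s)\big(x_0(t)-x_0(s)\big)ds\le\varepsilon_0\qquad\text{for all }t\ge0,
\]
then $x(t)>x_0(t)-1$ for all $t\ge0$.
\end{Lemma}

\begin{proof}
Since $f$ is locally Lipschitz and $|f(z)|\le\gamma|z|$, there is $L>0$ with $f(1-\Delta)\ge f(1)-L\Delta$ for all $\Delta\ge0$. Take $\varepsilon_0=f(1)/(L+2)$. Suppose that $t$ is the first time at which $x=x_0-1$, so that $\dot x(t)\le u(t)$. Put $\Delta_s=x_0(t)-x_0(s)\ge0$ for $s\le t$. Then $x(t)-x(s)\le\Delta_s$, and therefore
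\[
f(x_0(s)-x(t))-\kappa g(x(t)-x(s))\ge f(1)-(L+1)\Delta_s .
\]
Thus $\dot x(t)-u(t)\ge f(1)-(L+1)\varepsilon_0>0$, a contradiction.
\end{proof}

\section{Lower bounds for a constant time delay}\label{s3}

In this section and the next we assume \eqref{const} and choose
\[
K(\rho)=\gamma\int_\rho^\infty s\phi(s)\,ds .
\]
Then $0\le q\le Q:=\gamma I_\phi+I_a$. Let $B_+=\max B$, and let $R(t)$ be the maximum of $|x_j(s)|$ over all followers $j$ and all $s\in[-\tau,t]$.

\begin{Lemma}\label{low}
For every $\varepsilon>0$ there is $\eta\in(0,\varepsilon]$, depending only on $\varepsilon$, $B$ and $Q$, such that a solution with cohesion $c$ satisfies
\[
\dot U\ge\tau|\dot x_i|^2+B(0)c-B(1)q(t,t-\tau)-\varepsilon\qquad\text{whenever }U(t)\le\eta\tau .
\]
\end{Lemma}

\begin{proof}
Let $\theta\in(0,1)$. Splitting off the oldest fraction $\theta$ of the window, we bound the absolute value of the last term in \eqref{id} by
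\[
\frac{\|B'\|_\infty}{\tau}\int_{t-\tau}^tq(t,s)\,ds\le\|B'\|_\infty\Big(\theta Q+\frac{U(t)}{\tau\min_{[0,1-\theta]}B}\Big).
\]
This is at most $\varepsilon$ if first $\theta$ and then $\eta$ are chosen small. Moreover, $q(t,t)\ge c$.
\end{proof}

\begin{Theorem}\label{limit}
Assume \eqref{const}. For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon,a,\phi,\gamma,B$, such that every solution with cohesion $c\ge0$ satisfies
\begin{equation}\label{window}
R(t_0+\tau)-R(t_0)\le\Big(\sqrt{\big(\gamma B(1)I_\phi-B(0)c\big)^+}+\varepsilon\Big)\sqrt\tau+C_\varepsilon,\qquad t_0\ge0,
\end{equation}
whatever the initial data and the control. In particular, $\limsup_{\tau\to\infty}\sqrt\tau\,\overline v\le\sqrt{P^+}$.
\end{Theorem}

\begin{proof}
Let $p=(\gamma B(1)I_\phi-B(0)c)^+$ and $\varepsilon\in(0,1)$, and take $\eta$ from Lemma \ref{low}. We may suppose that $R(t_0+\tau)=R(t_0)+r+L$ with $L>0$. Choose a follower $i$ and a time $t_2\le t_0+\tau$ at which this maximum is attained. Let $t_1\in(t_0,t_2)$ be the last time before $t_2$ at which $|x_i|=R(t_0)+r$.

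For $t\in[t_1,t_2]$ and every follower $j$, we have $|x_i(t)-x_j(t-\tau)|\ge r$. Hence $q(t,t-\tau)\le\gamma I_\phi$. On the set $E=\{t\in[t_1,t_2]:U(t)<\eta\tau\}$, Lemma \ref{low} therefore gives
\[
\tau|\dot x_i|^2\le\dot U+p+\varepsilon .
\]
The integral of $\dot U$ over $E$ is the increment of $\min\{U,\eta\tau\}$ on $[t_1,t_2]$, which is at most $\eta\tau\le\varepsilon\tau$. Since $|E|\le\tau$, we obtain $\int_E|\dot x_i|^2\le p+2\varepsilon$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{len}
\int_E|\dot x_i|\,dt\le\sqrt{(p+2\varepsilon)\tau}.
\end{equation}

Now take $J$ and $t(\rho)$ as in Lemma \ref{pack}, with $z=0$. The radii $\rho$ with $t(\rho)\in E$ lie in the image of $E$ under $|x_i|$, so their measure is bounded by \eqref{len}. At all other radii, $U(t(\rho))\ge\eta\tau$. On the other hand, Lemma \ref{pack} gives
\[
\int_JU(t(\rho))\,d\rho\le B_+\int_{t_0-\tau}^{t_0+\tau}\!\int_Jq(t(\rho),s)\,d\rho\,ds\le4B_+\tau\int_0^L(K+A)\,d\rho .
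\]
Adding the measures of the two sets of radii, we find
\begin{equation}\label{Lbound}
L\le\int_E|\dot x_i|\,dt+\frac{4B_+}{\eta}\int_0^L(K+A)\,d\rho .
\end{equation}
As $K+A$ tends to zero at infinity, the last term is at most $\varepsilon L+C_\varepsilon$. Together with \eqref{len}, this yields \eqref{window} after renaming $\varepsilon$ and $C_\varepsilon$.

For the system starting from rest, take $c=\kappa I_a$ and let $S$ be the right-hand side of \eqref{window}. Then $R(k\tau)\le kS$ for all integers $k\ge0$. Hence $T(D)\ge\tau(D/S-1)$ and $\overline v\le S/\tau$.
\end{proof}

If old opinions fade out completely before they leave the window, steering is much slower.

\begin{Theorem}\label{gradual}
Assume \eqref{const} and $B(1)=0$. There is $C>0$, depending only on $a,\phi,\gamma,B,M$, such that
\[
\tau\Big(\frac DC-1\Big)\le T(D)\le C(1+\tau)(1+D)\qquad\text{for all }\tau,D>0 .
\]
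\end{Theorem}

\begin{proof}
The system starting from rest has cohesion $c=I_a/2$, and $U(0)\ge c\tau$. Apply Lemma \ref{low} with $\varepsilon=\frac c2\min\{1,B(0)\}$. Then $U(0)>\eta\tau$, and $\dot U>0$ whenever $U\le\eta\tau$. Hence $U>\eta\tau$ at all times, and the set $E$ in the previous proof is empty. Now \eqref{Lbound} bounds $L$ by a constant independent of $\tau$ and of the control. So $R(t_0+\tau)-R(t_0)\le C$, which gives the lower bound.

For the upper bound, apply Lemma \ref{slow} with $u\equiv\min\{\varepsilon_0,M\}/(1+\tau)$.
\end{proof}

\begin{Remark}\label{pointwise}
For a constant pointwise delay, the system starting from rest reads
\[
\dot x(t)=f(x_0(t-\tau)-x(t))-\kappa g(x(t)-x(t-\tau)).
\]
Let $\gamma\phi(1)>r$, and take $u\equiv v$ with $0<v<\min\{M,\gamma\phi(1)-r\}$. Since $|g|\le r$, we have $\dot x>v$ whenever $x(t)=x_0(t-\tau)-1$. The group therefore stays ahead of this point, and $T(D)\le\tau+(D+1)/v$. Thus the speed of a strong leader does not tend to zero with a growing pointwise delay.
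\end{Remark}

\section{Optimal steering speed}\label{s4}

We now show that a strong leader attains the constant of Theorem \ref{limit}. In this section $d=1$ and $B(1)>0$, so that $B_-:=\min B>0$. We denote by
\[
y(t)=x_0(t-\tau),\qquad z(t)=x(t)-y(t)
\]
the oldest remembered opinion of the leader and the group's position relative to it. The strategy first frees the group from its initial position, and then accelerates it while keeping $z$ bounded. We begin with the two forces in nearly uniform motion.

\begin{Lemma}\label{forces}
Fix $\gamma$, $b>0$ and $0<V_0\le V_1$. Let $v=V/\sqrt\tau$ with $V\in[V_0,V_1]$. The following hold as $\tau\to\infty$, with errors uniform in the remaining quantities.
\begin{itemize}
\item[(i)] Let $|z(t)|\le b$ and $0\le p\le\tau^{3/4}$. Suppose that $x_0$ is constant on $[t-\tau,t-\tau+p]$ and that $|\dot x_0/v-1|\le\tau^{-1/2}$ on $(t-\tau+p,t)$. Then the latter interval contributes $\big(B(1)K(|z(t)|)+o(1)\big)/v$ to $\cF(t)$.
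\item[(ii)] If $|\dot x/v-1|\le\sigma\le\frac12$ on $[t-\tau,t]$, then $|v\cG(t)-\kappa B(0)I_a|\le2B_+I_a\sigma+o(1)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The substitution $\xi=x_0(s)-y(t)$ turns the contribution into $v^{-1}\int_0^\Xi\chi(\xi)f(\xi-z)\,d\xi$, where $\chi=B(\frac{t-s}\tau)\,v/\dot x_0(s)$. Here $\Xi\to\infty$, and $\chi$ is bounded and tends to $B(1)$ uniformly on bounded sets. Since $f$ is integrable and odd, the integral tends to $B(1)\int_{-z}^\infty f=B(1)K(|z|)$, uniformly for $|z|\le b$.

(ii) For large $\tau$ we have $x(t)-x(t-\tau)>r$. The substitution $\xi=x(t)-x(s)$ gives
\[
v\cG(t)=\kappa\int_0^rB\Big(\frac{t-s}\tau\Big)\frac v{\dot x(s)}\,g(\xi)\,d\xi .
\]
In this integral $t-s\le2r/v=o(\tau)$ and $|v/\dot x(s)-1|\le2\sigma$.
\end{proof}

Define constants depending only on $\phi$ and $B$ by
\[
m=B_-\min_{1\le s\le2}s\phi(s),\qquad \theta=\frac m{4B_+\sup_s s\phi(s)}\le\frac14,\qquad \Lambda=\frac{4B_+I_\phi}m,\qquad b=2+\frac\Lambda\theta .
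\]
The supremum is finite because $s^2\phi(s)\le2I_\phi$. Set
\[
V_0^2=B(1)K(3/2),\qquad v=V_0/\sqrt\tau,\qquad p_k=\theta^k\tau,
\]
and let $n$ be the largest integer with $p_n\ge\Lambda/v$. Thus $p_n<\Lambda/(\theta v)$.

The \emph{launching control} moves the leader from $0$ with velocity $v$, except for a pause of duration $p_k$ at each of the points $k=1,\dots,n$. The initial datum acts as a pause of duration $p_0=\tau$ at $0$. For large $\tau$ we have $1\le n=O(\log\tau)$. Since $\sum_{k\ge1}p_k\le\tau/3$, all pauses are then over before time $\tau$. Let $t_*>\tau$ be the first time at which $y=n$.

\begin{Lemma}\label{launch}
There are $C_1$ and $\gamma_1$, depending only on $a,\phi,B$, with the following property. If $\gamma\ge\gamma_1$ and $\tau$ is large enough, the system starting from rest with the launching control satisfies
\[
-1<z(t)<b\quad\text{for }t\ge0,\qquad |\cG(t)|\le C_1/v\quad\text{for }t\ge t_* .
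\]
\end{Lemma}

\begin{proof}
Put $\bar y(t)=\lfloor y(t)\rfloor+2$ for $t<t_*$, and $\bar y(t)=n+2+v(t-t_*)$ for $t\ge t_*$. This function is non-decreasing and right-continuous, it jumps at $t_*$, and $\bar y\le y+2+vp_n<y+b$. We show that
\begin{equation}\label{tube}
y-1<x<\bar y\qquad\text{on }[0,\infty).
\end{equation}

\emph{The drag.} Let $t\ge\tau$, and suppose that \eqref{tube} holds on $[0,t)$. A time $s\in[t-\tau,t]$ contributes to $\cG(t)$ only if $|x(t)-x(s)|<r$. This forces $y(s)>y(t)-\ell$, where $\ell=1+r+b$. Counting the time that $y$ spends moving and pausing in this range, we get
\[
|\cG(t)|\le B_+r\big(\ell/v+2\theta^{\,y(t)-\ell}\tau\big).
\]
Put $k=\lfloor y(t)\rfloor$. If $t<t_*$, then $k+1\le n$ and $1/v\le p_{k+1}/\Lambda$. If $t\ge t_*$, then $\theta^{y(t)}\tau\le p_n<\Lambda/(\theta v)$. Hence there is $C_1=C_1(a,\phi,B)$ such that
\begin{equation}\label{drag}
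|\cG(t)|\le C_1p_{k+1}\quad\text{if }\tau\le t<t_*,\qquad |\cG(t)|\le C_1/v\quad\text{if }t\ge t_* .
\end{equation}
Since $K$ is proportional to $\gamma$ and strictly decreasing, we can choose $\gamma_1$ so that, for $\gamma\ge\gamma_1$,
\begin{equation}\label{g1}
\gamma m\ge2C_1,\qquad B(1)K(1)>V_0^2+C_1+1,\qquad B(1)K(2)<V_0^2-1 .
\end{equation}
We also note that, for $k+1\le n$,
\begin{equation}\label{moving}
\tau v=\frac{V_0^2}v\le\frac{\gamma B_+I_\phi}v\le\frac{\gamma m}4\,p_{k+1}.
\end{equation}
Suppose now that $t>0$ is the first time at which \eqref{tube} fails. Then $x(t)=y(t)-1$ or $x(t)=\bar y(t)$.

\emph{The lower barrier.} Let $x(t)=y(t)-1$. Then $\dot x(t)\le v$, and every remembered opinion of the leader contributes positively to $\cF(t)$.

If $t\le\tau$, then $x(t)=-1$ is a running minimum. Hence $\dot x(t)\le0$ and $\cG(t)\le0$, contrary to \eqref{scalar}.

If $\tau<t<t_*$, the whole pause at $k+1$ is remembered, and it lies at a distance in $[1,2]$. By \eqref{drag}--\eqref{moving},
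\[
\tau\dot x(t)\ge(\gamma m-C_1)p_{k+1}>\tau v .
\]

If $t\ge t_*$, Lemma \ref{forces}(i) applies with $p\le p_n=O(\sqrt\tau)$ and gives
\[
\tau v\dot x(t)\ge B(1)K(1)-1-C_1>V_0^2=\tau v^2 .
\]
Both inequalities contradict $\dot x(t)\le v$.

\emph{The upper barrier.} Let $x(t)=\bar y(t)$. This is a running maximum, so $\cG(t)\ge0$ and $\dot x(t)\ge0$.

Suppose first that $t<t_*$, so that $x(t)=k+2$. If the leader has not yet left the point $k+1$, then $\cF(t)<0$. Otherwise the whole pause at $k+1$ is remembered, and it contributes at most $-\gamma mp_{k+1}$. Earlier pauses contribute non-positive amounts. Later pauses last at most $2\theta p_{k+1}$ in total, so they contribute at most $\gamma mp_{k+1}/2$. The times at which the leader moves contribute at most $\gamma B_+I_\phi/v\le\gamma mp_{k+1}/4$. Again $\cF(t)<0$, contrary to \eqref{scalar}.

If $t\ge t_*$, then $t>t_*$ because of the jump of $\bar y$, and so $\dot x(t)\ge v$. Here $z(t)\in[2,b]$, and any remembered pause lies behind $x(t)$. Lemma \ref{forces}(i) and \eqref{g1} give $\tau v\dot x(t)\le B(1)K(2)+1<\tau v^2$, a contradiction.

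This proves \eqref{tube}, and with it \eqref{drag}.
\end{proof}

\begin{Lemma}\label{accel}
There is $\gamma_0=\gamma_0(a,\phi,B)$ such that, for $\gamma\ge\gamma_0$, we have $P>V_0^2$ and the following holds. Given $V_1\in(V_0,\sqrt P)$, for all large $\tau$ there is a control with $0\le u\le V_1/\sqrt\tau$ for which the system starting from rest satisfies $x(t)/t\to V_1/\sqrt\tau$.
\end{Lemma}

\begin{proof}
Put $H(z)=B(1)K(|z|)-\kappa B(0)I_a$, so that $H(0)=P$. For $t>t_*+p_n$, write $v=\dot y(t)$ and $V=v\sqrt\tau$. Multiplying \eqref{scalar} by $v$, we obtain
\begin{equation}\label{zeq}
\tau v\dot z=H(z)-V^2+w,\qquad w=\big(v\cF-B(1)K(|z|)\big)-\big(v\cG-\kappa B(0)I_a\big).
\end{equation}
In particular,
\begin{equation}\label{rel}
\dot x/v-1=\big(H(z)-V^2+w\big)/V^2 .
\end{equation}
Under the launching control $V=V_0$, and Lemmas \ref{forces}(i) and \ref{launch} give $|w|\le C_2:=C_1+B_+I_a+1$ for large $\tau$. Choose $\gamma_0\ge\gamma_1$ so that, for $\gamma\ge\gamma_0$ and all $N$,
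\begin{equation}\label{g0}
H(1)>V_0^2+2C_2,\qquad H(2)<V_0^2-2C_2,\qquad V_0^2\ge24C_2 .
\end{equation}
Then $P>H(1)>V_0^2$. Fix an integer $j\ge0$ such that $\eta_*=2^{-j}C_2$ satisfies $V_1^2+2\eta_*<P$.

\emph{Step 1: the motion becomes almost uniform.} Keep the launching control, and suppose that $|w|\le\eta$ for all large $t$, where $0<\eta\le C_2$. By \eqref{g0}, the set
\[
Z_\eta=\{z\in[-1,b]:|H(z)-V_0^2|\le2\eta\}
\]
is a closed interval in $(1,2)$. By \eqref{zeq}, $\tau v\dot z\ge\eta$ to its left and $\tau v\dot z\le-\eta$ to its right. Hence $z$ enters $Z_\eta$ in finite time and stays there. From then on \eqref{rel} gives $|\dot x/v-1|\le3\eta/V_0^2\le\frac18$. After a further time $\tau$, Lemma \ref{forces} gives
\[
|w|\le6B_+I_a\eta/V_0^2+o(1)\le\eta/4+o(1).
\]
Take $\tau$ so large that the last error is at most $\eta_*/4$. The eventual bound on $|w|$ is then halved whenever $\eta\ge\eta_*$. After $j+1$ repetitions, $|w|\le\eta_*/2$ for all large $t$, and consequently $z\in Z_{\eta_*/2}$ for all large $t$. So there is $t_1>t_*+p_n+\tau$ such that $z>0$ and
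\begin{equation}\label{lock}
|w|<\eta_*,\qquad |H(z)-V^2|<2\eta_*
\end{equation}
on $[t_1-\tau,t_1]$.

\emph{Step 2: slow acceleration.} For $t\ge t_1$, replace the control by
\[
u(t)=\tau^{-1/2}\min\{V_0+\tau^{-2}(t-t_1),\,V_1\}.
\]
Equations \eqref{zeq} and \eqref{rel} remain valid, with $V\in[V_0,V_1]$, $0\le\dot V\le\tau^{-2}$ and $w$ continuous. We claim that \eqref{lock} persists. Otherwise, let $t>t_1$ be the first time at which it fails.

On $[t_1-\tau,t]$ we have $H(2)<H(z)\le V_1^2+2\eta_*<H(0)$. By continuity, $z$ stays in a compact subset of $(0,2]$ that does not depend on $\tau$. On this set $H'=-B(1)f\le-c_0$, for some $c_0>0$ independent of $\tau$.

The speed $V$ varies by at most $1/\tau$ over a window. Hence Lemma \ref{forces}(i) applies at time $t$ with $p=0$. By \eqref{rel}, we also have $|\dot x(s)/v(t)-1|\le3\eta_*/V_0^2+o(1)$ for $s\in[t-\tau,t]$. Thus Lemma \ref{forces} gives $|w(t)|\le\eta_*/4+o(1)<\eta_*$.

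It follows that $H(z)-V^2=\pm2\eta_*$ at time $t$. By \eqref{zeq}, $\pm\dot z(t)\ge\eta_*/(V_1\sqrt\tau)$ with the same sign. The left derivative of $|H(z)-V^2|$ at $t$ is therefore at most
\[
-\frac{c_0\eta_*}{V_1\sqrt\tau}+\frac{2V_1}{\tau^2},
\]
which is negative for large $\tau$. This contradicts the choice of $t$.

So $z$ stays bounded, while $y(t)/t\to V_1/\sqrt\tau$. The lemma follows.
\end{proof}

\begin{Theorem}\label{exact}
Assume \eqref{const} and $B(1)>0$. There is $\gamma_0=\gamma_0(a,\phi,B)$ such that, for all $\gamma\ge\gamma_0$, $M>0$, $N\ge2$ and $d\ge1$,
\[
\lim_{\tau\to\infty}\sqrt\tau\,\underline v=\lim_{\tau\to\infty}\sqrt\tau\,\overline v=\Big(\gamma B(1)\int_0^\infty s\phi(s)\,ds-\frac{N-1}NB(0)\int_0^\infty sa(s)\,ds\Big)^{1/2}.
\]
\end{Theorem}

\begin{proof}
The control of Lemma \ref{accel} is admissible for large $\tau$, and it gives $\underline v\ge V_1/\sqrt\tau$. Let $V_1\uparrow\sqrt P$ and combine this with Theorem \ref{limit}.
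\end{proof}

\begin{Remark}
If $P\le0$, both limits are zero by Theorem \ref{limit}. For $P>0$ and $\gamma<\gamma_0$ we have not determined the speed attainable from rest. Even in this range, however, the constant in \eqref{window} is optimal for $c=\kappa I_a$. Indeed, let $0<V<\sqrt P$ and $v=V/\sqrt\tau$, and try $x_0(t)=vt$ and $x(t)=v(t-\tau)+z$ for all $t\ge-\tau$. By Lemma \ref{forces}, equation \eqref{scalar} reduces to $H(z)+o(1)=V^2$, whose left-hand side is continuous in $z$. Since $H(0)=P$ and $H(z)<0$ for large $z$, there is a solution for large $\tau$.
\end{Remark}

\section{Steering time for the HK model with complete memory}\label{s5}

Under \eqref{full}, the last two terms of \eqref{id} vanish. The potential at a follower with companions then grows linearly in time, and this allows only a bounded displacement each time $t$ doubles.

\begin{Lemma}\label{log}
Assume \eqref{full} and let $c>0$. There is $\ell>0$, depending only on $c,a,\phi,\gamma,\tau_0$, such that every solution with cohesion $c$ satisfies
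\[
|x_i(t)-x_i(0)|\le\ell\big(2+\log_2(1+t/\tau_0)\big),\qquad t\ge0,\quad i=1,\dots,N,
\]
whatever the initial data and the control.
\end{Lemma}

\begin{proof}
For $\ell>0$ put $\mu=\gamma\sup_{s\ge\ell}s\phi(s)$. Since $s^2\phi(s)\to0$, we can fix $\ell\ge\tau_0(r+\sup|f|)$ so large that
\begin{equation}\label{ell}
10\mu\ell+\frac6\ell\Big(\gamma\int_0^\ell s^2\phi(s)\,ds+\int_0^rs^2a(s)\,ds\Big)<c .
\end{equation}
Choose $K(\rho)=\gamma\int_\rho^\ell s\phi(s)\,ds$. Then $K=K^+-K^-$, where the negative part $K^-$ is $\mu$-Lipschitz. Let $\tilde q\ge0$ be defined like $q$, with $K^+$ in place of $K$.

By \eqref{id}, $\dot U\ge q(t,t)$. Integrating, and writing $s^+=\max\{s,0\}$, we get
\begin{equation}\label{btl}
\int_{-\tau_0}^tq(t,s)\,ds\ge\int_{-\tau_0}^tq(s^+,s)\,ds .
\end{equation}
Since $\tilde q(s,s)\ge c$ for $s\ge0$, this implies
\begin{equation}\label{grow}
\int_{-\tau_0}^t\tilde q(t,s)\,ds\ge ct-\mu\int_{-\tau_0}^t|x_i(t)-x_i(s^+)|\,ds .
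\end{equation}

Let $s_k=2^k\tau_0$. As $|\dot x_i|\le r+\sup|f|$, the path of $x_i$ on $[0,s_0]$ has length at most $\ell$. We prove by induction on $k\ge0$ that
\begin{equation}\label{dyadic}
|x_i(t)-x_i(s_k)|<\ell\qquad\text{for }t\in[s_k,s_{k+1}] .
\end{equation}
Assume this for all smaller indices, and suppose that equality first occurs at $t'\in(s_k,s_{k+1}]$. Let $t\in[s_k,t']$ and $s\le t$. Then $|x_i(t)-x_i(s^+)|$ is at most $(k-j+2)\ell$ if $s\in[s_j,s_{j+1}]$, and at most $(k+2)\ell$ if $s\le s_0$. Therefore
\[
\int_{-\tau_0}^t|x_i(t)-x_i(s^+)|\,ds\le\ell\Big(\sum_{j=0}^k(k-j+2)s_j+2(k+2)\tau_0\Big)\le10\,\ell s_k ,
\]
and \eqref{grow} gives
\[
\int_{-\tau_0}^{2s_k}\tilde q(t,s)\,ds\ge(c-10\mu\ell)s_k,\qquad t\in[s_k,t'] .
\]
Apply Lemma \ref{pack} on $[s_k,t']$, with $z=x_i(s_k)$ and $J=[0,\ell]$. Putting $t=t(\rho)$ in the last inequality and integrating over $J$, we find
\[
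\ell(c-10\mu\ell)s_k\le6s_k\int_0^\ell(K^++A)\,d\rho\le6s_k\Big(\gamma\int_0^\ell s^2\phi(s)\,ds+\int_0^rs^2a(s)\,ds\Big).
\]
This contradicts \eqref{ell}. Summing \eqref{dyadic} over the dyadic intervals proves the lemma.
\end{proof}

\begin{Theorem}\label{expo}
Assume \eqref{full}. For every $\gamma>0$ and $M>0$ there are $\ell,\varepsilon>0$, independent of $N\ge2$ and $d$, such that
\[
\tau_0\big(2^{D/\ell-2}-1\big)\le T(D)\le\tau_0\,e^{(D+1)/\varepsilon}\qquad\text{for all }D>0 .
\]
The constant $\ell$ does not depend on $M$.
\end{Theorem}

\begin{proof}
The lower bound is Lemma \ref{log} with $c=I_a/2$. For the upper bound, take $x_0(t)=\varepsilon\log(1+t/\tau_0)$ for $t\ge0$, where $\varepsilon(1+1/\tau_0)=\min\{\varepsilon_0,M\}$. Then $0\le u\le\varepsilon/\tau_0\le M$, and
\[
\frac1{t+\tau_0}\int_{-\tau_0}^t\big(x_0(t)-x_0(s)\big)ds\le\frac\varepsilon{t+\tau_0}\int_{-\tau_0}^t\log\frac{t+\tau_0}{s+\tau_0}\,ds=\varepsilon .
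\]
Lemma \ref{slow} gives $x>x_0-1$, and the bound follows.
\end{proof}

\begin{Remark}\label{bounded}
The delay $\min\{t+\tau_0,\bar\tau\}$ is continuous and bounded, as in \cite{PP}, and it agrees with \eqref{full} until time $\bar\tau-\tau_0$. For this delay, with $\beta$ and $\phi$ as in \eqref{full},
\[
T(D)\ge\min\big\{\bar\tau-\tau_0,\ \tau_0(2^{D/\ell-2}-1)\big\}.
\]
So, even with $\tau(0)$ fixed, no bound on the steering time that is uniform in $\bar\tau$ can be subexponential in $D$.
\end{Remark}

\section{Examples}\label{s6}

We first take the parameters that \cite{PP} uses to simulate the pointwise model. These are $N=50$, $\phi(s)=(1+s^2)^{-3/2}$, and $a$ affine between $\delta=1$ and $r=2$. Then $I_\phi=1$ and $I_a=7/6$. For the uniform weight $B\equiv1$, we get $P=\gamma-343/300$. The value $\gamma=1$ chosen in \cite{PP} therefore gives a speed $o(\tau^{-1/2})$, while a sufficiently strong leader has speed asymptotic to $\sqrt{(\gamma-343/300)/\tau}$. For the triangular weight $B(s)=2(1-s)$, the speed has order $1/\tau$ for every $\gamma$. With complete memory, the steering time is exponential for every $\gamma$.

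The second example shows that the condition $\phi(s)=o(s^{-2})$ in Lemma \ref{log} cannot be weakened to $\phi(s)=O(s^{-2})$. The leader has a non-constant initial datum, as that lemma allows.

\begin{Proposition}
Let $d=1$, $\tau(t)=t+\tau_0$, $\beta\equiv1$ and $\phi(s)=(1+s^2)^{-1}$, and suppose that
\[
\gamma>\max\{128I_a,\ 256r^2\tau_0,\ \pi^2/(4\tau_0)\}.
\]
Let the followers have zero initial data, and let $x_0(t)=4\sqrt{\gamma(t+\tau_0)}$ for $t\ge-\tau_0$. Then the control is bounded on $[0,\infty)$, the followers coincide, and
\[
x(t)\ge\frac{\sqrt\gamma}4\big(\sqrt{t+\tau_0}-\sqrt{\tau_0}\big),\qquad t\ge0 .
\]
\end{Proposition}

\begin{proof}
Here $h=t+\tau_0$, and $Y:=x_0(t)=4\sqrt{\gamma h}\ge2\pi$. If $0\le x\le Y/2$, the substitution $\xi=x_0(s)-x$ gives
\[
8\cF=\int_{-x}^{Y-x}\frac{\xi(\xi+x)}{1+\xi^2}\,d\xi=\int_{-x}^{Y-x}\frac{\xi^2}{1+\xi^2}\,d\xi+\int_x^{Y-x}\frac{x\xi}{1+\xi^2}\,d\xi .
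\]
The two integrals on the right lie in $[Y-\pi,Y]$ and $[0,Y]$, respectively. Hence $\frac14\sqrt{\gamma h}\le\cF\le\sqrt{\gamma h}$.

We claim that $\dot x>\frac18\sqrt{\gamma/h}$ for all $t\ge0$. This holds at $t=0$, where $\cG=0$. Suppose that it first fails at time $t$. On $[0,t]$ the function $x$ is increasing, so $\cG\ge0$. Thus $\dot x\le\sqrt{\gamma/h}=\dot Y/2$ as long as $x\le Y/2$, and $x$ stays in $[0,Y/2)$. We bound the contribution of the initial interval to $\cG(t)$ by $r\tau_0$, and substitute $\xi=x(t)-x(s)$ in the rest. This gives
\[
\cG(t)\le r\tau_0+8I_a\sqrt{h/\gamma}<\tfrac18\sqrt{\gamma h}.
\]
By \eqref{scalar}, $\dot x(t)>\frac18\sqrt{\gamma/h}$, a contradiction. Integrating the claim completes the proof.
\end{proof}

\end{document}
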